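\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\rema}{\textbf{Remark: }}
\newcommand{\ant}{\textbf{Numerical Application to TSN: }}

\begin{document}
\title{On the Number of FIFO Queues Needed to Regulate Flows with Nonideal Clocks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An interleaved regulator reshapes many flows with a single FIFO queue, but its delay can be unbounded when clocks are nonideal. The known remedies either give each flow its own queue or enlarge its shaping parameters from hop to hop. We determine how many queues are needed when the parameters are the same at every hop. We consider leaky-bucket flows and all lossless regulators that enqueue each packet once and keep each flow in order.

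In a non-synchronized network, let $\rho$ bound the ratio of clock frequencies and let every flow be shaped at $W$ times its source rate, with $1<\rho<W\le2$. For $N$ flows with a common contract and paths of arbitrary length, the minimum number of queues lies between $\varphi N$ and $\varphi N+5$, where $\varphi=(1-1/\rho)/(1-1/W)$. The upper bound needs a small headroom in the contract to absorb timing jitter. If the upstream delay is bounded and the headroom is positive, a number of queues independent of $N$ suffices, but one queue in general does not.

In a network synchronized within $\Delta$, restoring a common contract of rate $r$ and burst $b$ takes exactly $\min\{N,1+\lceil r\Delta/(b-L^{\max})\rceil\}$ queues, when packet lengths range over an interval $[L^{\min},L^{\max}]$ and $L^{\min}$ is not too small. Under tight synchronization, two queues and a few bytes of headroom thus give the delay bound known for per-flow queuing. All lower bounds hold even for regulators that know the future.
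\end{abstract}

\section{Introduction}
Latency guarantees in time-sensitive networks (TSN) are easiest to obtain when every flow is reshaped at every hop. A per-flow regulator (PFR) does so with one first-in, first-out (FIFO) queue per flow. An interleaved regulator (IR) \cite{specht}, standardized as Asynchronous Traffic Shaping \cite{ats}, uses one queue for all the flows that come from the same FIFO system. If clocks are ideal, neither adds to the worst-case delay of that system \cite{leboudec}.

Thomas and Le Boudec \cite{source} showed that real clocks break this property: an IR configured with the source parameters can have unbounded delay, however good the synchronization is. They analyzed two remedies. The \emph{rate and burst cascade} enlarges the parameters of a flow at each successive regulator, so that the configuration depends on the position along the path. The \emph{asynchronous dual arrival-curve method} (ADAM) multiplies the rate once by a margin $W$ and uses the result everywhere, but they could justify it only for PFRs. A designer must therefore give up either the single queue or the uniform configuration. We ask how much of this loss is unavoidable, for any design of regulator.

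A rough calculation suggests the answer. Suppose the clock of a regulator is slower than the upstream clocks by a factor $\rho$. A queue that always contains some flow running at its shaping rate falls behind by $1-1/\rho$ seconds per second. A flow that alternates between this rate and silence is silent for a fraction $1-1/W$ of the time, and it can use the silences to catch up if no other flow holds it back. It should thus need a queue to itself for a fraction
\begin{equation}\label{eq:phi}
\varphi=\frac{\kappa}{\theta},\qquad\text{where }\kappa=1-\frac1\rho,\quad\theta=1-\frac1W,
\end{equation}
of the time. The main difficulty is to exclude schedules in which many flows catch up together.

Our contributions concern lossless regulators that enqueue each packet once and preserve the order within each flow.

$\bullet$ For non-synchronized networks with $\rho<W\le2$ and paths of arbitrary length, we prove that $N$ flows with a common contract need between $\varphi N$ and $\varphi N+5$ queues (Theorem~\ref{th:async}). The upper bound assumes a headroom, defined in (\ref{eq:s}), that covers the timing jitter. The number of queues remains linear in $N$ for every larger margin.

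$\bullet$ We show that ADAM does not extend to the IR, nor to any other single-queue regulator. If the upstream delay is at most $J$ and the headroom is positive, it does extend to a regulator whose number of queues grows linearly with $J$ and does not depend on $N$. For $W\le2$, this growth is necessary if the delay bound must not depend on $N$ (Propositions~\ref{pr:adam} and~\ref{pr:barrier}).

$\bullet$ For synchronized networks, we find the exact number of queues needed to restore a common source contract with no margin, for packets of variable length that are not too short (Theorem~\ref{th:sync}). With TSN clock parameters and a few bytes of headroom, this number is two.

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:model} gives the model. Section~\ref{sec:toolbox} describes the algorithm behind all our constructions. Sections~\ref{sec:async} and~\ref{sec:sync} treat non-synchronized and synchronized networks. The proofs are in the Appendix.

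\section{Related Work}\label{sec:related}
The closest work is \cite{source}, from which we take the clock model, the uniform rate margin, and the idea of describing a flow by two arrival curves. Its Proposition~10 destabilizes the IR by letting the flows take turns at arriving slightly too fast. We reuse this pattern in Proposition~\ref{pr:barrier}(1). The pattern relies on all flows sharing one queue, so our other lower bounds need different arguments.

Later work found further limits of the IR. It can be unstable after a system that is FIFO only per flow \cite{pref}, and its service curves are too weak to explain its behavior \cite{sc}. The service-curve proof of ADAM therefore cannot be carried over. Jiang \cite{jiang} bounds the delay of a stand-alone length-rate-quotient IR when the ratios of input rate to shaping rate sum to at most one, which here would require a margin of order $N$. These results concern particular single-queue algorithms. We know of no earlier bound on the number of queues that clock errors impose on an arbitrary regulator. Uniform parameters remain of practical interest: decentralized admission control, for example, assumes that each shaper restores the original contract \cite{tutorial}. Dampers, which use timing information carried in packet headers, are analyzed under nonideal clocks in \cite{dampers}.

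Several of our ingredients are classical. Release times are computed on arrival in \cite{ats}. Scalable shapers sort them only approximately, in bins or timing wheels \cite{rexford,carousel}, and line~4 of our algorithm is a rounding of this kind. Proposition~\ref{pr:lane} adapts the comparison argument of \cite{leboudec}. That $k$ items need $k$ parallel queues to leave in reverse order is a basic fact of sorting with queues \cite{tarjan}.

\section{System Model}\label{sec:model}
\subsection{Time Model}
We use the model of \cite{source}. A clock is a continuous, strictly increasing function of the true time (TAI), and TAI itself counts as a clock. There are constants $\rho>1$ (stability) and $\eta\ge0$ (timing jitter) such that any two clocks $h,h'$ of the network satisfy
\begin{equation}\label{eq:clock}
h(t')-h(t)\le\rho\,\big(h'(t')-h'(t)\big)+\eta\qquad(t\le t').
\end{equation}
In a \emph{synchronized} network, they also satisfy $|h(t)-h'(t)|\le\Delta$, with $\Delta>0$. The values derived in \cite{source} for TSN are $\rho=1+2\cdot10^{-4}$, $\eta=4$\,ns and, under tight synchronization, $\Delta=1\,\mu$s.

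\subsection{Network Model}
In one hop, $N$ flows cross a FIFO system $S$, whose TAI delay is at most $D$, and then a regulator. We number the packets in the order in which they enter $S$; simultaneous packets may come in any order. On the clock of the regulator, packet $n$ enters $S$ at $a_n$, reaches the regulator at $A_n$ and is released at $d_n$. Its \emph{holding time} is $d_n-A_n$.

Packet $n$ has length $\ell_n$. For packets $m\le n$ of the same flow, $\ell[m,n]$ is the total length of the packets of that flow from $m$ to $n$ inclusive. A flow observed at times $t_n$ \emph{conforms} to the leaky-bucket curve $\gamma_{r,b}$ if $\ell[m,n]\le b+r(t_n-t_m)$ for all such pairs. This is the usual arrival-curve constraint \cite[Thm.~1]{leboudec}. We write $|x|^+=\max(0,x)$.

The \emph{contract} of flow $f$ says that the flow conforms to $\gamma_{r_f,b_f}$ on the clock of its source and that its packet lengths lie in the real interval $[L_f^{\min},L_f^{\max}]$, with $0<L_f^{\min}\le L_f^{\max}\le b_f$. All regulators on its path use the same shaping curve $\gamma_{R_f,b_f}$. Hence the flow enters $S$ conforming to $\gamma_{R_f,b_f}$ on some clock of the network. We study two configurations.

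$\bullet$ \emph{Uniform margin}, in non-synchronized networks: $R_f=Wr_f$ with $W>\rho$. This includes the configuration of ADAM, where $W\ge\rho^2$. An input has \emph{upstream delay} $J$ if the packets of each flow enter $S$ in order, each at most $J$ seconds of TAI after its emission.

$\bullet$ \emph{Non-adapted}, in synchronized networks: $R_f=r_f$.

The \emph{headroom} of the flows is the duration
\begin{equation}\label{eq:s}
s=\min_f\frac{\min\{b_f-L_f^{\max},\,L_f^{\min}\}}{R_f}.
\end{equation}

\subsection{Regulators with Several Queues}
\begin{definition}[$q$-queue regulator]
A $q$-queue regulator gives each packet one of $q$ queues and a release time $d_n\ge A_n$, in such a way that:
\begin{enumerate}
\item $d_m\le d_n$ whenever $m<n$ and the two packets share a queue or a flow;
\item every flow $f$ conforms to $\gamma_{R_f,b_f}$ at the times $d_n$.
\end{enumerate}
It is \emph{stable} on an input if the holding times are bounded.
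\end{definition}
Packets with equal release times leave in order of arrival. The IR has $q=1$, and a bank of PFRs has $q=N$. The definition lets a flow change queues at every packet. In the lower bounds, the decisions may depend on all clocks and on the entire input, including its future. Our constructions use only past arrivals and the local clock.

\rema As in \cite{source}, a regulator must cope with every input that the arrival curves allow. The model imposes no line rate and no calendar of emission times.

\section{A Toolbox for Regulators with Several Queues}\label{sec:toolbox}
Our regulators first place each packet in a \emph{lane}, which is either \emph{shared} or \emph{private}. A lane behaves like an IR whose bursts are enlarged by $R_fe$, for a tolerance $e\ge0$. A further delay, chosen among a few fixed values, then removes the enlargement.

If $e>0$, we require $s>0$ and put $c=\lceil e/s\rceil$ and $g=e/c$, so that $g\le s$. If $e=0$, we put $c=g=0$. Let $n^-$ be the previous packet of the same flow as $n$. Terms that refer to a nonexistent packet are omitted.

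\medskip\noindent\textbf{Algorithm 1} (run when packet $n$ of flow $f$ arrives).
\begin{enumerate}
\item If the previous packet $m$ of the lane belongs to another flow, set $Z_n=\max\{A_n,E_m\}$ in a shared lane and $Z_n=\max\{A_n,E_m+e\}$ in a private lane. Otherwise set $Z_n=A_n$.
\item Set $F_n=\max\{F_{n^-},Z_n\}+\ell_n/R_f$.
\item Set $E_n=\max\{Z_n,\ E_{n^-},\ F_n-b_f/R_f-e\}$.
\item Set $d_n=E_n+c_ng$, where $c_n$ is the least nonnegative integer that gives $d_n\ge F_n-b_f/R_f$.
\end{enumerate}
A private lane is one FIFO queue. A shared lane has one FIFO queue for each value of $c_n$. The algorithm stores two numbers per flow and one per lane, and it takes constant time per packet.

\begin{proposition}[Correctness of Algorithm 1]\label{pr:alg}
For every input and every choice of lanes, Algorithm~1 is a regulator that uses one queue per private lane and $c+1$ queues per shared lane. Moreover, $d_n\le E_n+e$ and
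\begin{equation}\label{eq:E}
E_n=\max_m\left\{Z_m+\left|\frac{\ell[m,n]-b_f}{R_f}-e\right|^+\right\},
\end{equation}
where $m\le n$ ranges over the packets of the flow $f$ of $n$.
\end{proposition}

\begin{proposition}[Delay with one shared lane]\label{pr:lane}
Place all packets in one shared lane. Suppose that a nondecreasing sequence $x_n\ge A_n$ satisfies $\ell[m,n]\le b_f+R_f(x_n-x_m+e)$ for all packets $m\le n$ of each flow $f$. Then $d_n\le x_n+e$.
\end{proposition}
Both proofs are in Appendix~\ref{ap:toolbox}. When $c=1$, this regulator amounts to an IR followed by a fixed delay $e$ that each packet either takes or bypasses.

\section{Non-Synchronized Networks}\label{sec:async}
This section uses the uniform margin and the constants in (\ref{eq:phi}). Note that $0<\varphi<1$.

\begin{theorem}[Number of queues without synchronization]\label{th:async}
Let $1<\rho<W\le2$, and consider $N$ flows with a common contract and headroom $s\ge\eta$. Let $Q$ be the least $q$ for which some $q$-queue regulator is stable on all inputs with finite $D$ and $J$. Then
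\[
\lceil\varphi N\rceil\le Q\le\lfloor\varphi N\rfloor+5.
\]
If $\eta=0$, then $Q\le\lfloor\varphi N\rfloor+3$.
\end{theorem}
The theorem combines Propositions~\ref{pr:lower} and~\ref{pr:rot}.

\subsection{Instability with Too Few Queues}
\begin{proposition}[Linear lower bound]\label{pr:lower}
Let $W>\rho>1$, and consider $N$ flows with any common contract. If
\[
q<\varphi N\min\{1,\,1/(W-1)\},
\]
then there is an input with $D=0$ and finite $J$ on which no $q$-queue regulator is stable. In this input all packets have the same length, the clock of the regulator is $t/\rho$, and all other clocks are ideal.
\end{proposition}
The proof is in Appendix~\ref{ap:lower}. Each flow alternates between its shaping rate and near silence, and the periods of the flows are widely separated. Seen from a flow with a long period, a flow with a short period can only catch up at a steady average pace. The former cannot follow this pace while it is sending, and it wastes part of its silences if it follows this pace while silent. The proof turns this mismatch into a count of the times at which each flow needs a separate queue.

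The upstream delay in this construction is at least exponential in $N$. It can be accumulated over a long path whose hops all have arbitrarily small delay (Appendix~\ref{ap:setup}).

\rema Suppose the regulator has an arbitrary burst and a rate $\rho'$ times the upstream rate, with $1\le\rho'<\rho$. This is the same as keeping the rate and using the clock $\rho't/\rho$, so the proof applies with $\kappa=1-\rho'/\rho$. Thus, when the upstream delay is unrestricted, any shortfall from the factor $\rho$ of the rate cascade costs a linear number of queues.

\subsection{The Rotating Regulator}
Choose an integer $k$ with $\varphi N<k\le N$ and a period $P$. Number the flows from $0$ to $N-1$, and put
\[
t_{i,j}=(j+i/N)P\quad(j\in\mathbb Z),\qquad T=kP/N.
\]
The \emph{rotating regulator} runs Algorithm~1 with $e=\eta$, $k$ private lanes and two shared lanes. A packet of flow $i$ with $t_{i,j}\le A_n<t_{i,j+1}$ has \emph{generation} $j$. It goes to private lane $(jN+i)\bmod k$ if $A_n<t_{i,j}+T$, and to shared lane $j\bmod2$ otherwise.

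Once per period, each flow thus leaves a shared lane, sheds its lateness in a private lane, and joins the other shared lane. Each shared lane is periodically left unused, so its lateness does not accumulate. To state the result, put
\begin{equation}\label{eq:beta}
\hat D=\rho D+\eta,\qquad\beta=\frac{\rho J+\eta}{W},\qquad
P_0=\frac{\hat D+(\beta+\eta)/(\rho\theta)}{k/N-\varphi}.
\end{equation}

\begin{proposition}[Stability of the rotating regulator]\label{pr:rot}
Let $1<\rho<W\le2$ and $s\ge\eta$; the contracts may differ. The rotating regulator has at most $k+4$ queues, and $k+2$ if $\eta=0$.
\begin{enumerate}
\item If $P\ge P_0$, then $d_n-a_n\le3(\rho-1)P+\rho\hat D+2\eta$ for all $n$.
\item A variant with the same queues, which doubles $P$ when needed and knows neither $D$ nor $J$, is stable on every input with finite $D$ and $J$.
\end{enumerate}
\end{proposition}
The proof is in Appendix~\ref{ap:rot}. Taking $k=\lfloor\varphi N\rfloor+1$ completes the proof of Theorem~\ref{th:async}.

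\rema The bound in item~1 grows with $J$ and is large when $k$ is close to $\varphi N$. The result concerns one hop. It can be applied hop by hop in a feed-forward network, but we do not claim that it gives stability under cyclic dependencies.

\ant With $W=1.1$, we have $\varphi\approx0.0022$, or about one queue for every 455 flows.

\subsection{ADAM with Bounded Upstream Delay}
When $J$ is known, a single shared lane is enough.

\begin{proposition}[ADAM without per-flow queues]\label{pr:adam}
Let $W>\rho$, $s>0$ and
\begin{equation}\label{eq:e}
e\ge\eta+\varphi\,(\rho J+\eta)/W.
\end{equation}
\begin{enumerate}
\item With one shared lane, hence $1+\lceil e/s\rceil$ queues, the TAI delay through $S$ and the regulator is at most $\rho^2D+\rho e+(1+\rho)\eta$, for any number of flows.
\item Consider a network of any topology in which all regulators are of this type and use the same $e$. Suppose each path has at most $H$ regulators and its bounds $D$ sum to at most $\Sigma$. If (\ref{eq:e}) holds with $J=\rho^2\Sigma+H(\rho e+(1+\rho)\eta)$, then the bound of item~1 holds at every hop. Such an $e$ exists whenever $H\rho(\rho-1)<W-1$.
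\end{enumerate}
\end{proposition}
The proof is in Appendix~\ref{ap:adam}. The bounds $D$ can be computed beforehand from the shaping curves, as in \cite{source}, because Proposition~\ref{pr:alg} holds for every input.

\ant Take $W=1.1$ and ten hops with $D=100\,\mu$s. Then $e=2.1\,\mu$s satisfies item~2, and each hop exceeds $D$ by less than $2.2\,\mu$s. For Ethernet flows of up to 10\,Mbit/s, two queues suffice if each burst exceeds the largest packet by three bytes.

\begin{proposition}[Lower bounds for bounded upstream delay]\label{pr:barrier}
Let $W>\rho>1$, and let the flows have a common contract $(r,b)$ and packets of length $L$.
\begin{enumerate}
\item If $J\ge L/r$ and $N$ is large enough, there is an input with upstream delay $J$ on which no one-queue regulator is stable.
\item Let $W\le2$ and $\tau=\max\{4,\lceil b/L\rceil\}L/(Wr)$. Suppose there is a finite $X$ such that, for every $N$, some $q$-queue regulator keeps all holding times at most $X$ on all inputs with $D=0$ and upstream delay $J$. Then
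\[
q\ge\frac{\kappa}{18}\left\lfloor\frac{J}{2\tau}\right\rfloor.
\]
\end{enumerate}
\end{proposition}
The proof is in Appendix~\ref{ap:barrier}. Item~1 shows that the extension of ADAM to the IR, left open in \cite{source}, fails for every margin. Item~2 shows that the linear dependence on $J$ in Proposition~\ref{pr:adam} cannot be improved.

\section{Synchronized Networks}\label{sec:sync}
We now use the non-adapted configuration, so each flow is restored to exactly its source contract.

\begin{theorem}[Number of queues with synchronization]\label{th:sync}
Consider $N$ flows with a common contract $(r,b)$ such that $\min\{r\Delta,\,b-L^{\max}\}\le L^{\min}<L^{\max}$. The least number of queues of a non-adapted regulator that is stable on all inputs is
\[
\min\left\{N,\ 1+\left\lceil\frac{r\Delta}{b-L^{\max}}\right\rceil\right\},
\]
read as $N$ when $b=L^{\max}$. With this number of queues, the TAI delay of the hop can be kept at most $D+4\Delta$.
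\end{theorem}

\begin{proposition}[Upper bound]\label{pr:syncup}
Let $s>0$; the contracts may differ. With one shared lane and $e=\Delta$, hence $1+\lceil\Delta/s\rceil$ queues, the TAI delay through $S$ and the regulator is at most $D+4\Delta$.
\end{proposition}

\begin{proposition}[Lower bound]\label{pr:synclow}
Consider $N$ flows with a common contract $(r,b)$ and $L^{\min}<L^{\max}$. If $q<N$ and $(q-1)(b-L^{\max})<r\Delta$, then there is an input with $D=0$ on which no $q$-queue regulator is stable.
\end{proposition}
The proofs are in Appendix~\ref{ap:sync}. Under the hypothesis of the theorem and for $b>L^{\max}$, we have $\lceil\Delta/s\rceil=\lceil r\Delta/(b-L^{\max})\rceil$: either $s=(b-L^{\max})/r$, or both sides equal one. Also, $N$ non-adapted PFRs give the delay bound $D+4\Delta$ \cite[Prop.~9]{source}. The theorem follows. Proposition~\ref{pr:syncup} does not involve the upstream delay, so it holds at every hop of any topology.

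\ant With $\Delta=1\,\mu$s and rates of up to 100\,Mbit/s, $r\Delta$ is at most 100 bits, which is shorter than an Ethernet frame. If each burst exceeds the largest packet by 13 bytes, two queues remove the instability of \cite[Prop.~10]{source}, for any number of flows and hops.

\section{Conclusion}
With ideal clocks, one queue can reshape any number of flows. With nonideal clocks and the same parameters at every hop, the cost depends on synchronization. Given the headroom stated in our theorems, a synchronized network needs a number of queues that depends neither on the number of flows nor on the path length. A non-synchronized network with a margin of at most two needs $\varphi N+O(1)$ queues if its paths can be arbitrarily long. In our two TSN examples with tight synchronization or short paths, a second queue is enough.

Three questions remain open: the exact coefficient of $N$ for $W>2$, the joint dependence on $N$ and $J$ between the two regimes treated here, and the gain from letting a packet visit several queues in turn.

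\begin{thebibliography}{12}
\bibitem{source} L. Thomas and J.-Y. Le Boudec, ``On time synchronization issues in time-sensitive networks with regulators and nonideal clocks,'' \emph{Proc. ACM Meas. Anal. Comput. Syst.}, vol.~4, no.~2, art.~27, 2020. arXiv:2002.04269.
\bibitem{specht} J. Specht and S. Samii, ``Urgency-based scheduler for time-sensitive switched Ethernet networks,'' in \emph{Proc. ECRTS}, pp.~75--85, 2016.
\bibitem{ats} IEEE Std 802.1Qcr-2020, \emph{Bridges and Bridged Networks, Amendment: Asynchronous Traffic Shaping}.
\bibitem{leboudec} J.-Y. Le Boudec, ``A theory of traffic regulators for deterministic networks with application to interleaved regulators,'' \emph{IEEE/ACM Trans. Netw.}, vol.~26, pp.~2721--2733, 2018.
\bibitem{pref} L. Thomas, A. Mifdaoui, and J.-Y. Le Boudec, ``Worst-case delay bounds in time-sensitive networks with packet replication and elimination,'' arXiv:2110.05808.
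\bibitem{sc} L. Thomas and J.-Y. Le Boudec, ``Network-calculus service curves of the interleaved regulator,'' \emph{Performance Evaluation}, 2024. arXiv:2305.18036.
\bibitem{jiang} Y. Jiang, ``Some properties of length rate quotient shapers,'' arXiv:2107.05021.
\bibitem{tutorial} A. Grigorjew, S. Geissler, J. Schmitt, and T. Hossfeld, ``Decentralized latency models and information flow for TSN shapers -- a tutorial,'' arXiv:2610.11999.
\bibitem{dampers} E. Mohammadpour and J.-Y. Le Boudec, ``Analysis of dampers in time-sensitive networks with non-ideal clocks,'' \emph{IEEE/ACM Trans. Netw.}, 2022.
\bibitem{rexford} J. Rexford, F. Bonomi, A. Greenberg, and A. Wong, ``A scalable architecture for fair leaky-bucket shaping,'' in \emph{Proc. IEEE INFOCOM}, pp.~1054--1062, 1997.
\bibitem{carousel} A. Saeed \emph{et al.}, ``Carousel: Scalable traffic shaping at end hosts,'' in \emph{Proc. ACM SIGCOMM}, 2017.
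\bibitem{tarjan} R. Tarjan, ``Sorting using networks of queues and stacks,'' \emph{J. ACM}, vol.~19, pp.~341--346, 1972.
\end{thebibliography}

\appendices
\section{Proofs of Propositions \ref{pr:alg} and \ref{pr:lane}}\label{ap:toolbox}
\begin{proof}[Proof of Proposition~\ref{pr:alg}]
Fix a flow and drop its index. Unrolling line~2 gives $F_n=\max_m\{Z_m+\ell[m,n]/R\}$, and unrolling line~3 then gives (\ref{eq:E}). Line~3 also implies $c_n\le c$. Hence $A_n\le E_n\le d_n\le E_n+e$.

\emph{Conformance.} Put $V_n=F_n-\ell_n/R=\max\{F_{n^-},Z_n\}$. By induction, and because $b\ge\ell_n$, each term in line~3 is at most $V_n$. So $E_n\le V_n$. If $c_n>0$, its minimality and $Rg\le b-\ell_n$ give $d_n<F_n-b/R+g\le V_n$. In all cases,
\[
F_n-b/R\le d_n\le V_n.
\]
For packets $m\le n$ of the flow, line~2 gives $F_n\ge V_m+\ell[m,n]/R$. Therefore $d_n-d_m\ge(\ell[m,n]-b)/R$.

\emph{Order within a flow.} If $c_{n^-}=0$, then $d_{n^-}=E_{n^-}\le E_n\le d_n$. Otherwise, since $Rg\le\ell_n$,
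\[
d_{n^-}<F_{n^-}-b/R+g\le F_n-b/R\le d_n.
\]

\emph{Order within a queue.} By lines~1 and~3, $E$ is nondecreasing along each lane. In a shared lane, $d$ is thus nondecreasing among packets with equal $c_n$. In a private lane, two consecutive packets $m<n$ either share a flow or satisfy $d_m\le E_m+e\le Z_n\le d_n$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:lane}]
Assume $E_m\le x_m$ for all $m<n$. Since $x$ is nondecreasing, line~1 gives $Z_m\le x_m$ for all $m\le n$. By (\ref{eq:E}), $E_n\le\max_m\{x_m+(x_n-x_m)\}=x_n$. By induction this holds for all $n$, and $d_n\le E_n+e$.
\end{proof}

\section{Proof of Proposition \ref{pr:adam}}\label{ap:adam}
We first express the two arrival curves of a flow on the clock of the regulator.
\begin{lemma}\label{le:psi}
With the uniform margin, put $x_n=a_n+\hat D$ and $\psi(y)=\min\{\rho y,\ \rho y/W+\beta\}$. Then $x$ is nondecreasing, $A_n\le x_n\le A_n+\hat D$, and all packets $m\le n$ of a flow $f$ satisfy
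\[
\left|(\ell[m,n]-b_f)/R_f-\eta\right|^+\le\psi(x_n-x_m).
\]
\end{lemma}
\begin{proof}
By (\ref{eq:clock}), $a_n\le A_n\le a_n+\hat D$. Put $y=a_n-a_m$. On any clock, the two entries into $S$ are at most $\rho y+\eta$ apart, so $\ell[m,n]\le b_f+R_f(\rho y+\eta)$. On the source clock, $m$ was emitted at most $\rho J+\eta$ before its entry. Hence also
\[
\ell[m,n]\le b_f+r_f(\rho y+\rho J+2\eta)\le b_f+R_f(\rho y/W+\beta+\eta).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:adam}]
(1) We have $(1-\varphi)\rho+\varphi\rho/W=\rho(1-\kappa)=1$. Averaging the two branches of $\psi$ with weights $1-\varphi$ and $\varphi$ gives $\psi(y)\le y+\varphi\beta$. By (\ref{eq:e}), Proposition~\ref{pr:lane} applies, and $d_n-a_n\le\hat D+e$. By (\ref{eq:clock}), the TAI delay is at most $\rho(\hat D+e)+\eta$.

(2) Use induction over the arrivals of packets at regulators, in causal order. When packet $n$ reaches a regulator, all packets $m\le n$ of that hop have passed their earlier regulators. By the induction hypothesis, their upstream delays are at most $J$. Since $d_n$ depends only on these packets, item~1 applies to $n$. Finally, the right side of (\ref{eq:e}) is affine in $e$ with slope $H\rho(\rho-1)/(W-1)$, so a solution exists when this slope is below one.
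\end{proof}

\section{Proof of Proposition \ref{pr:rot}}\label{ap:rot}
Since $e=\eta\le s$, we have $c\le1$, with $c=0$ if $\eta=0$. Proposition~\ref{pr:alg} gives the number of queues.

\emph{Item 1.} Put $\varepsilon=\rho-1=\rho\theta\varphi$. The condition $P\ge P_0$ reads
\begin{equation}\label{eq:C1}
\rho\theta T-\varepsilon P\ge\rho\theta\hat D+\beta+\eta.
\end{equation}
Because $\theta\le1/2$, it implies
\begin{equation}\label{eq:C2}
\rho T\ge2\varepsilon P+\rho\hat D.
\end{equation}
Define $\Lambda_j(t)=\rho t-j\varepsilon P=t+\varepsilon(t-jP)$, which increases with $t$ and decreases with $j$. Take $x$ and $\psi$ from Lemma~\ref{le:psi}. We prove by induction on $n$ that a packet $n$ of flow $i$ and generation $j$ satisfies
\begin{align}
E_n&\le\Lambda_j\big(\max\{x_n,\ t_{i,j}+T\}\big),\label{eq:I1}\\
E_n&\le\Lambda_{j-1}(x_n)+\eta.\label{eq:I2}
\end{align}
For a packet in a shared lane, (\ref{eq:I1}) says $E_n\le\Lambda_j(x_n)$.

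\textbf{Step 1: blocking by other flows.} We show that each packet $m\le n$, of any flow $i$ and generation $j$, satisfies
\begin{equation}\label{eq:Z}
Z_m\le\Lambda_j(x_m)\quad\text{or}\quad Z_m\le\Lambda_{j-1}\big(\min\{x_m,\ t_{i,j}+\hat D\}\big)+\eta.
\end{equation}
As $A_m\ge jP$, we have $A_m\le\Lambda_j(x_m)$. It remains to consider the previous packet $m'$ of the lane, when it belongs to another flow. The induction hypothesis applies to $m'$.

Suppose the lane is shared. The shared packets of generation $j'$ arrive in $[j'P+T,(j'+2)P)$. So the generation $j'$ of $m'$ is either $j$ or at most $j-2$. In the first case, $E_{m'}\le\Lambda_j(x_{m'})\le\Lambda_j(x_m)$. In the second, (\ref{eq:C2}) gives
\[
E_{m'}\le\Lambda_{j'}\big((j'+2)P+\hat D\big)\le jP+2\varepsilon P+\rho\hat D\le\Lambda_j(jP+T)\le\Lambda_j(x_m).
\]

Suppose the lane is private, and write $t=t_{i,j}$. The lane is allotted to flows in consecutive slots of length $T$. Since $k\le N$, the generation rises by at most one from a slot to the next. Hence, for some $w\ge1$, the slot of $m'$ ends at $t-(w-1)T$ and has generation at least $j-w$. If $w=1$, then
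\[
E_{m'}\le\Lambda_{j-1}(\max\{x_{m'},t\})\le\Lambda_{j-1}(\min\{x_m,t+\hat D\}).
\]
If $w\ge2$, then by (\ref{eq:C2})
\[
E_{m'}\le\Lambda_{j-w}\big(t-(w-1)T+\hat D\big)=\Lambda_{j-1}(t)+\rho\hat D-(w-1)(\rho T-\varepsilon P)\le\Lambda_{j-1}(t).
\]
As $t\le x_m$, this proves (\ref{eq:Z}).

\textbf{Step 2: propagation along a flow.} Let $n$ have flow $i$ and generation $j$. By (\ref{eq:E}) and Lemma~\ref{le:psi}, it suffices to bound $Y=Z_m+\psi(x_n-x_m)$ for each packet $m\le n$ of flow $i$.

If $Z_m\le\Lambda_j(x_m)$, then $\psi(y)\le\rho y$ gives $Y\le\Lambda_j(x_n)$, which is within both (\ref{eq:I1}) and (\ref{eq:I2}). Otherwise there is an integer $u\le j$ such that
\[
Z_m\le\Lambda_{u-1}(\xi)+\eta,\qquad\xi=\min\{x_m,\ t_{i,u}+\hat D\}.
\]
Indeed, let $j'$ be the generation of $m$. In the second alternative of (\ref{eq:Z}), take $u=j'$. In the first, we have $j'<j$ and $x_m\le t_{i,j'+1}+\hat D$, so take $u=j'+1$.

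Let $v\ge u$ be an integer and $y\ge\max\{x_n,t_{i,v}+T\}$. Since $P\ge T$, we have $y-\xi\ge(v-u+1)T-\hat D$. The second branch of $\psi$ and (\ref{eq:C1}) give
\begin{align*}
Y&\le\Lambda_{u-1}(\xi)+\eta+\beta+\rho(y-\xi)/W\\
&=\Lambda_v(y)+(v-u+1)\varepsilon P+\eta+\beta-\rho\theta(y-\xi)\\
&\le\Lambda_v(y)+\eta+\beta+\rho\theta\hat D-(v-u+1)(\rho\theta T-\varepsilon P)\ \le\ \Lambda_v(y).
\end{align*}
The choice $v=j$ gives the bound in (\ref{eq:I1}). If $u<j$, the choice $v=j-1$, $y=x_n$ gives the bound in (\ref{eq:I2}); it is allowed because $x_n\ge t_{i,j}\ge t_{i,j-1}+T$. If $u=j$, the first branch of $\psi$ gives $Y\le\Lambda_{j-1}(x_n)+\eta$. This completes the induction.

Finally, $x_n\le(j+2)P+\hat D$. So (\ref{eq:I2}) yields $d_n\le x_n+\varepsilon(3P+\hat D)+2\eta$, which is item~1.

\emph{Item 2.} Maintain a period $P$ and an offset $X$, starting from any $P>0$ and $X=0$. Choose the lane from $A_n$ and the current $P$, and run Algorithm~1 with $A_n+X$ in place of $A_n$. The result is still a regulator, by Proposition~\ref{pr:alg}. Whenever $d_n-A_n-X>4\varepsilon P$, start a new phase with the next packet: double $P$, and increase $X$ until $A_n+X\ge\max_{m\le n}F_m+\eta$.

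Since $E_m\le F_m$, the state left by earlier phases has no effect on lines~1--3. Each phase is therefore a fresh run on the remaining packets, with all release times shifted by $X$. Once $P\ge P_0$ and $\varepsilon P\ge\rho\hat D+2\eta$, item~1 shows that no further phase starts. So there are finitely many phases, and the holding times in the last one are at most $X+4\varepsilon P$. \hfill$\square$

\section{Inputs for the Non-Synchronized Lower Bounds}\label{ap:setup}
All packets have a length $L$ allowed by the contract, $S$ has no delay, the clock of the regulator is $t/\rho$, and all other clocks are ideal. Fix an integer $M\ge b/L$, put $R=Wr$, and read both clocks in units of $ML/R$.

For an integer $t\ge1$, \emph{step} $t$ is the TAI interval $(t-1,t]$. In a \emph{busy} step, a flow presents $M$ packets, at times $t-1+1/M,\dots,t$. In a \emph{quiet} step, it presents one packet, at time $t$. Each flow also presents a packet at time $0$. Consecutive packets are at least $L/R$ seconds apart, so every such flow conforms to $\gamma_{R,b}$.

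We call the packet at integer time $t$ the \emph{probe} at $t$. Given a $q$-queue regulator whose holding times are at most $X$, put
\[
u_i(t)=t-(\text{release time of the probe of flow $i$ at $t$}),
\]
where the release time is read on the clock of the regulator. For integers $0\le t\le t'$,
\begin{align}
u_i(t')-u_i(t)&\le t'-t,\label{eq:U1}\\
u_i(t')-u_i(t)&\le1+\#\{\text{quiet steps of flow $i$ in }(t,t']\},\label{eq:U2}\\
\kappa t-X\le u_i(t)&\le\kappa t.\label{eq:U3}
\end{align}
Here (\ref{eq:U1}) holds because the flow stays in order. If $(t,t']$ has $B$ busy steps, there are at least $BM+1$ packets from one probe to the other inclusive. Conformance then separates the two releases by at least $B-(b-L)/(ML)\ge B-1$ units, which gives (\ref{eq:U2}). The probe at $t$ arrives at local time $t/\rho$, which gives (\ref{eq:U3}).

The \emph{spread} of a queue at $t$ is the largest difference $u_i(t)-u_j(t)$ between two probes at $t$ placed in it, or zero if it has none. Release times are nondecreasing along a queue, and those of the probes up to time $T$ lie in $[0,T+X]$. Hence
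\begin{equation}\label{eq:spread}
\text{the spreads of one queue at times $1,\dots,T$ sum to at most }T+X.
\end{equation}

\rema The sources used below space their packets by at least $L/r$ seconds. Divide the upstream delay of each packet equally among $H$ hops. The times at an intermediate hop are convex combinations of emission and entry times, so they are at least $L/R$ apart. Upstream PFRs with curve $\gamma_{R,b}$ and ideal clocks forward these packets untouched. The inputs can thus be produced by a regulated path whose hops each have delay at most $J/H$.

\section{Proof of Proposition \ref{pr:lower}}\label{ap:lower}
\textbf{Step 1: the input.} Since $(1-\theta)/\theta=1/(W-1)$, we can choose a rational $\vartheta\in(\theta,1)$ so close to $\theta$ that $q<N\mu\kappa/\vartheta$, where $\mu=\min\{1,(1-\vartheta)/\vartheta\}$. Choose $M\ge b/L$ with $1-\vartheta+\vartheta/M\le1/W$. Choose an integer $K\ge3$ such that $\vartheta K$ is an integer and
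\begin{equation}\label{eq:K}
\frac{N\mu}{\vartheta}\left(\kappa-\frac3K\right)>q+\frac{N(q+3N^2)}{K}.
\end{equation}
Flow $i\in\{1,\dots,N\}$ has period $p_i=K^{2i}$. Each period consists of $(1-\vartheta)p_i$ busy steps followed by $\vartheta p_i$ quiet steps. The mean rate is $R(1-\vartheta+\vartheta/M)\le r$. A source that emits evenly spaced packets at this mean rate, starting early enough, respects the contract. By periodicity, the upstream delay is bounded.

Suppose that a $q$-queue regulator has holding times at most $X$ on this input.

\textbf{Step 2: marking.} Fix a flow and drop its index. Put
\[
U_w=\max_{0\le w'\le w}u(w'p),\qquad G_w=U_{w+1}-U_w,\qquad v(t)=u(t)-\vartheta t.
\]
By (\ref{eq:U2}), $0\le G_w\le\vartheta p+1$. Call the period $(wp,(w+1)p]$ \emph{productive} if $G_w\ge p/K$. In that case $u((w+1)p)=U_{w+1}$ and $u(wp)\le U_w$, so (\ref{eq:U1}) gives
\begin{equation}\label{eq:range}
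|u(t)-U_{w+1}|\le p\quad\text{throughout the period.}
\end{equation}
We mark steps only in productive periods. There, we mark every busy step. With $t_0$ the last busy step of the period, we also mark each quiet step $t$ such that
\[
v(t)\ge\frac1K+\max_{t_0\le t'<t}v(t').
\]

\textbf{Step 3: each flow has many marks.} In a productive period, $u$ rises by at least $G_w$, and by at most $1$ over the busy part. So $v$ rises by at least $G_w-1-\vartheta^2p$ over the quiet part. Its running maximum from $t_0$ rises by at most $1-\vartheta$ at a marked step, by (\ref{eq:U1}), and by less than $1/K$ at an unmarked step. Put $G=G_w-2p/K$. Since $p\ge K$, we have $G\le\vartheta p$, and the number of marks in the period is at least
\[
(1-\vartheta)p+\frac{|G-\vartheta^2p|^+}{1-\vartheta}\ \ge\ \frac{\mu G}{\vartheta}.
\]
To check this inequality, note that for $G\le\vartheta^2p$ the right side is at most $\mu\vartheta p\le(1-\vartheta)p$. On $[\vartheta^2p,\vartheta p]$ both sides are affine in $G$, and at $G=\vartheta p$ they equal $p$ and $\mu p$.

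Let $T$ be a multiple of $p_N$. By (\ref{eq:U3}), the gains $G_w$ of the periods up to $T$ sum to at least $\kappa T-X$. The unproductive periods contribute at most $T/K$. So the number of marks of each flow up to $T$ is at least
\begin{equation}\label{eq:marks}
\frac\mu\vartheta\left(\Big(\kappa-\frac3K\Big)T-X\right).
\end{equation}

\textbf{Step 4: marked flows are rarely close.} For $i<j$, call $t$ a \emph{collision} if it is marked for both flows and $|u_i(t)-u_j(t)|\le K$. We count the collisions in one period of flow $j$, using $2K+1\le p_i$.

Let $t\le t'$ be the first and last collisions in the busy part. By (\ref{eq:U2}), $u_j(t')-u_j(t)\le1$, so $u_i(t')-u_i(t)\le2K+1\le p_i$. These times lie in productive periods $w\le w'$ of flow $i$. For that flow, (\ref{eq:range}) gives $U_{w'+1}-U_{w+1}\le3p_i$. Each productive period raises $U$ by at least $p_i/K$, so at most $3K+1$ of the periods $w,\dots,w'$ are productive. The busy part thus has at most $(3K+1)p_i$ collisions.

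Now let $t\le t'$ be the first and last collisions in the quiet part. Flow $i$ has at most $\vartheta(t'-t)+p_i$ quiet steps in $(t,t']$, so $v_i(t')-v_i(t)\le p_i+1$ by (\ref{eq:U2}). Hence $v_j(t')-v_j(t)\le p_i+1+2K\le2p_i$. But $v_j$ rises by at least $1/K$ from each marked step of this part to the next. The quiet part thus has at most $2Kp_i+1$ collisions.

In total there are at most $6Kp_i$ collisions per period $p_j\ge K^2p_i$. Each pair of flows therefore has at most $6T/K$ collisions up to $T$.

\textbf{Step 5: counting.} Suppose no pair collides at $t$ and every queue has spread at most $K$ at $t$. Then the probes of the flows marked at $t$ are in distinct queues, so at most $q$ flows are marked. By Step~4 and (\ref{eq:spread}), this covers all times up to $T$ except at most $3N^2T/K+q(T+X)/K$. At the remaining times, at most $N$ flows are marked. Comparing with (\ref{eq:marks}),
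\[
\frac{N\mu}{\vartheta}\left(\Big(\kappa-\frac3K\Big)T-X\right)\le qT+\frac{N\big(3N^2T+q(T+X)\big)}{K}.
\]
Dividing by $T$ and letting $T\to\infty$ contradicts (\ref{eq:K}). \hfill$\square$

\section{Proof of Proposition \ref{pr:barrier}}\label{ap:barrier}
\emph{Item 1.} Use the clocks and the system $S$ of Appendix~\ref{ap:setup}, with time in seconds. Put $m=\lfloor b/L\rfloor+1$ and $T=(mL-b)/R\in(0,L/R]$. A \emph{train} consists of $m-1$ simultaneous packets followed, $T$ later, by one more. Flow $i$ starts a train at each time $(jN+i)T$, $j\ge0$, directly behind the last packet of the preceding train. Its source emits the first $m-1$ packets $(W-1)T\le L/r$ seconds before they enter $S$, and the last packet as it enters.

If $NT\ge mL/r$, the token buckets are full again before each train. So the flow conforms to $\gamma_{r,b}$ at the source and to $\gamma_{R,b}$ at $S$. On the clock of the regulator, a train arrives every $T/\rho$. A single queue releases the trains one after another and needs at least $T$ for each. The holding times therefore diverge.

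\emph{Item 2.} Use Appendix~\ref{ap:setup} with $M=\max\{4,\lceil b/L\rceil\}$, so that the unit of time is $\tau$. Put $p=\lfloor J/(2\tau)\rfloor$ and assume $p\ge1$, as there is otherwise nothing to prove. Consider $n$ windows of $p$ steps, with $np\ge X$. Include one flow for every pattern that has at most $p/3$ busy steps in each window.

Such a flow has at most $p(M+2)/3\le pM/2$ packets per window. Its source can emit them during the preceding $p$ units, spaced by $2/M$ units, and it can emit the initial probe at time $-p$. The spacing is at least $L/r$ seconds because $W\le2$. The upstream delay is at most $2p$ units, hence at most $J$ seconds.

Say that \emph{band} $h\in\mathbb Z$ is occupied at $t$ if some flow has $u_i(t)\in[2h,2h+2)$. The probes in a queue of spread $y$ occupy at most $2+y/2$ bands. Let $O_w$ be the number of pairs $(t,h)$ with $t$ in window $w$ and $h$ occupied at $t$. By (\ref{eq:spread}),
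\[
\sum_{w=1}^nO_w\le q\big(2np+(np+X)/2\big)\le3qnp.
\]
Put $h_0=1$. Let $h_w$ be the lowest band $h\ge h_{w-1}$ that is occupied at no more than $p/3$ times in window $w$. Then $h_w-h_{w-1}\le3O_w/p$, so $h_n\le1+9qn$. Write $h(t)=h_w$ for $t$ in window $w$, and $h(0)=1$.

One of our flows is busy exactly at the steps $t$ at which band $h(t)$ is occupied. We claim that it satisfies $u(t)<2h(t)+1$ for all $t$. Suppose $t$ is the first violation. By (\ref{eq:U1}) and the monotonicity of $h$, we have $u(t)<2h(t)+2$. Let $t'<t$ be the last time with $u(t')<2h(t')$; it exists because $u(0)\le0$. At every time $t''\in(t',t]$, the flow itself occupies band $h(t'')$, so all these steps are busy. Then (\ref{eq:U2}) gives $u(t)\le u(t')+1<2h(t)+1$, a contradiction.

With (\ref{eq:U3}), the claim gives $\kappa np-X\le u(np)<3+18qn$. Since $X$ does not depend on the number of flows, we may let $n\to\infty$. Thus $18q\ge\kappa p$. \hfill$\square$

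\section{Proofs of Propositions \ref{pr:syncup} and \ref{pr:synclow}}\label{ap:sync}
\begin{proof}[Proof of Proposition~\ref{pr:syncup}]
Let $h^*$ be the pointwise maximum of all clocks, including TAI. It is increasing, and every clock $h$ satisfies $h^*-\Delta\le h\le h^*$. Let $t_n$ be the TAI time at which packet $n$ enters $S$, and put $x_n=h^*(t_n)+D+\Delta$. This sequence is nondecreasing, and $x_n\ge t_n+D+\Delta\ge A_n$. If flow $f$ enters $S$ conforming on clock $h$, then
\[
\ell[m,n]\le b_f+r_f\big(h(t_n)-h(t_m)\big)\le b_f+r_f(x_n-x_m+\Delta).
\]
Proposition~\ref{pr:lane} gives $d_n\le x_n+\Delta\le t_n+D+3\Delta$. The TAI time of the release is at most $d_n+\Delta$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:synclow}]
Put $\sigma=(b-L^{\max})/r$. The hypothesis says $(\sigma+\Delta)/q>\sigma$. We use $q+1$ flows that enter $S$ directly from their sources. The other flows are silent, $S$ has no delay, and the clock of the regulator is TAI.

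\emph{Clocks.} Let $T$ be large, and call $T,2T,\dots$ the \emph{test times}. At these times, let the vector $(z_0,\dots,z_q)$ cycle through all permutations of $(0,1/q,\dots,1)$. Interpolate linearly in between, and keep the vector constant before $T$. Source $i$ has the clock $h_i(t)=t+\Delta z_i(t)$. All clocks are within $\Delta$ of one another and have slopes in $[1-\Delta/T,1+\Delta/T]$. So (\ref{eq:clock}) holds for large $T$.

\emph{Traffic.} Put $\nu_i(t)=t+(\sigma+\Delta)z_i(t)$, which is increasing for large $T$. Source $i$ emits its first packet at $T$. After a packet of length $\ell$, it emits the next one when $\nu_i$ has advanced by $\ell/r$. Since $L^{\min}<L^{\max}$, every large enough number is a sum of allowed lengths. For large $T$, we can thus choose the lengths so that a packet of length $L^{\max}$ is emitted at every test time. At a test time, the packets enter in decreasing order of $z_i$.

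Let $y_n$ be the value of $\nu_i$ at the emission of packet $n$ of flow $i$. Then $\ell[m,n]=r(y_n-y_m)+\ell_n$. Since $0\le\nu_i-h_i\le\sigma$ and $r\sigma+\ell_n\le b$, the flow conforms to $\gamma_{r,b}$ on $h_i$.

\emph{Contradiction.} Suppose a $q$-queue regulator is stable. Then $C_i=\sup_n(d_n-y_n)$, taken over the packets of flow $i$, is finite. Fix $0<\delta<(\sigma+\Delta)/q-\sigma$, and pick a packet $m$ of flow $i$ with $d_m-y_m\ge C_i-\delta$. For every later packet $n$ of that flow with length $L^{\max}$, conformance gives $d_n-d_m\ge y_n-y_m-\sigma$. So, at every late enough test time $t$, the release time of the packet of flow $i$ lies in
\[
t+(\sigma+\Delta)z_i(t)+[\,C_i-\sigma-\delta,\ C_i\,].
\]
Rename the flows so that $C_0\le\dots\le C_q$, and choose a late test time at which $z_i=i/q$ for all $i$. By the choice of $\delta$, the release times of these $q+1$ packets increase strictly with $i$. The packets arrived in the opposite order, so no two of them share a queue. This is impossible with $q$ queues.
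\end{proof}

\end{document}
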